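\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\MI}{\mathsf{I}}

\begin{document}

\title{Robust Likelihood Ratio Tests for $M$ Hypotheses: A Sharp $\log M/\log\log M$ Law for $\alpha$-Divergence Neighborhoods with $\alpha<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how robust a likelihood ratio test for $M$ hypotheses can be when its densities and thresholds are chosen freely. The observations are i.i.d., and the uncertainty classes are $\alpha$-divergence neighborhoods of nominal distributions whose squared Hellinger distances are at least $\Delta$. The results concern the worst case over such nominals, for $\Delta\le 1/64$ and $M$ large enough in terms of $\Delta$. Pairwise robust tests tolerate a radius of order $\Delta$ and attain an error exponent of order $\Delta$. For every $\alpha<1$, it is proven that the largest radius tolerated by likelihood ratio tests has the exact order $\Delta\log\log M/\log M$. The tests attaining this order are obtained from a new information inequality for Markov chains, and the converse from an explicit family of nominals. For the KL-divergence, $\alpha=1$, a radius of order $\Delta$ is tolerated, but the best exponent falls to $\Delta/\log M$, up to iterated logarithms. For $\alpha>1$, radius and exponent are both of order $\Delta$. In particular, for $\alpha\le1$ the asymptotic minimax property of the binary robust likelihood ratio test does not extend to many hypotheses, even up to a constant factor.
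\end{abstract}

\begin{IEEEkeywords}
Multiple hypothesis testing, robustness, likelihood ratio test, error exponents, $\alpha$-divergence, minimum contrast estimation.
\end{IEEEkeywords}

\section{Introduction}
Robust detection has a standard design principle: the nominal densities are replaced by more cautious ones, and the likelihood ratio test is then applied without change. For two hypotheses this principle is well founded. It gives exactly minimax tests for contamination neighborhoods and for $2$-alternating capacities \cite{huber,hs}. G\"ul \cite{gul} applies it to neighborhoods defined by the KL-divergence, the $\alpha$-divergence and the symmetrized $\alpha$-divergence, where the pair of densities at a saddle point of the $u$-affinity gives the minimax error exponent.

For $M>2$ hypotheses there are two ways to proceed. One may run a robust binary test for every pair and accept a hypothesis which wins all of its comparisons. The density representing a hypothesis then depends on its opponent. Or one may keep the design principle, assign a single robust density to every hypothesis, and maximize the likelihood. The second approach contains every rule that minimizes an empirical loss, for example minimum density power divergence selection \cite{basu}. The question considered here is how much is lost by the best rule of this kind.

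\subsection{Related Work}
Binary tests for KL-divergence neighborhoods were studied by Levy \cite{levy}, and the relation between asymptotic and finite-sample minimax robustness is examined in \cite{gul2,gul3}. Fau\ss, Zoubir and Poor \cite[Sec.~VI]{fzp} explain that jointly least favorable distributions generally do not exist for more than two hypotheses. This does not exclude that some other choice of densities performs nearly as well as the minimax test.

The pairwise approach goes back to Le Cam and Birg\'e \cite{lecam,birge}. It also underlies the tests of Goldenshluger, Juditsky and Nemirovski \cite{gjn} and the $\rho$-estimators of Baraud, Birg\'e and Sart \cite{bbs}. Its robustness in Hellinger distance does not deteriorate with the number of candidates. The closest published negative results concern restricted classes of procedures. Birg\'e and Massart \cite{bm} showed that standard minimum contrast estimators can have suboptimal rates on large models. He and Simpson \cite{he} showed that the contamination bias of locally linear estimators must grow with the dimension. In the present paper the loss function is arbitrary, and it may depend on all nominals, on the radius and on the sample size.

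Several tools are borrowed. The duality in Section~\ref{sec3} is a separation argument of the type used for implementable decision rules \cite{rochet,ls}. Bounding likelihood ratios by mixing densities is a familiar device, see e.g.\ \cite{yb}, as is the change of measure used for $\alpha>1$ \cite{am}. Entropy increments are used to control Markov chains in \cite{bdky}. The ratio $\log M/\log\log M$ also arises from a multiscale argument in Lipschitz extension \cite{ln}, although no result from there is used.

\subsection{Motivation}
\begin{enumerate}
\item The binary theory treats all values of $\alpha$ in the same way and always ends with a likelihood ratio test. It is natural to ask whether a comparable design exists for $M$ hypotheses, at least up to constant factors.
\item Limiting the log-likelihood ratios to a range of order $\log M$ suggests a loss of order $\log M$. It is not evident whether a growing loss is necessary, whether this order can be improved, or whether the answer depends on $\alpha$.
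\end{enumerate}

\subsection{Summary of the paper and its contributions}
Let the nominals have squared Hellinger distances at least $\Delta\le1/64$, and let $\log M\ge C\Delta^{-5}$. The following results are collected in Theorem~\ref{main}.
\begin{enumerate}
\item For all such nominals there is a likelihood ratio test whose radius and error exponent are both at least of order $\Delta\log\log M/\log M$ (see Theorem~\ref{ach}). The main ingredient is the inequality in Theorem~\ref{ineq}.
\item For $\alpha<1$, which includes the Hellinger distance, this radius is optimal up to a constant factor. Nominals are constructed for which no likelihood ratio test is consistent at a constant multiple of it (see Section~\ref{sec5}).
\item The behavior changes at $\alpha=1$. For the KL-divergence, explicit densities tolerate the radius $\Delta/20$ with an exponent of order $\Delta/\log M$ (see Theorem~\ref{kl}). In the worst case this is optimal up to a factor of order $\log\log M\cdot\log\log\log M$, which is not removed here. For $\alpha>1$ the nominal test loses only constant factors.
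\end{enumerate}

\subsection{Outline of the paper}
Section~\ref{sec2} defines the tests and their exponents. Section~\ref{sec3} gives the dual formulation and the main theorem. Robust tests are derived in Section~\ref{sec4}, and the converse is proven in Section~\ref{sec5}. Section~\ref{sec6} concludes the paper. The appendices prove Theorem~\ref{ineq}.

\subsection{Notations}
Distributions are written in upper case and their densities in lower case. Logarithms are natural, $[m]=\{1,\ldots,m\}$, $x_\pm=\max(\pm x,0)$, and $\delta_y$ is the unit mass at $y$. Mutual information is denoted by $\MI$, and $\|X\|_p=(\E|X|^p)^{1/p}$. For $M\ge16$,
\begin{equation*}
L=\log M,\qquad \kappa=\frac{\log M}{\log\log M}.
\end{equation*}
The positive constants $c$ and $C$ depend at most on $\alpha$ and may change between occurrences.

\section{Asymptotic Minimax Robustness for Multiple Hypotheses}\label{sec2}
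Let $Y_1,\ldots,Y_n$ be i.i.d.\ with distribution $G$ on a measurable space $\Omega$. For nominals $\bm F=(F_1,\ldots,F_M)$, the hypotheses are
\begin{equation*}
\mathcal H_j:\ G\in\mathscr G_j=\{G:D_\alpha(G,F_j)\le\epsilon\},\qquad j\in[M],
\end{equation*}
where, for any dominating measure $\mu$,
\begin{equation*}
D_\alpha(G,F)=\int_\Omega\frac{\alpha g+(1-\alpha)f-g^\alpha f^{1-\alpha}}{\alpha(1-\alpha)}\,d\mu .
\end{equation*}
The limiting cases are $D_1(G,F)=\KL(G,F)=\int g\log(g/f)\,d\mu$ and $D_0(G,F)=\KL(F,G)$. The squared Hellinger distance is $h^2(G,F)=\frac12\int(\sqrt g-\sqrt f)^2d\mu$, and $\bm F$ is called \emph{$\Delta$-separated} if $h^2(F_i,F_j)\ge\Delta$ for all $i\ne j$. The following properties are used.
\begin{enumerate}
\item $h$ is a metric, and the total variation distance is at most $\sqrt2\,h$. Both $h^2$ and $D_\alpha$ are jointly convex and satisfy the data processing inequality.
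\item $h^2\le CD_\alpha$ for every $\alpha$, and $2h^2\le\KL$.
\item If $\alpha<1$ and $G\ge F/3$, then $D_\alpha(G,F)\le Ch^2(G,F)$.
\item If $G\le bF$, then $\KL(G,F)\le18\log(eb)\,h^2(G,F)$.
\end{enumerate}
Property 1 and $2h^2\le\KL$ are standard. For the rest of Properties 2 and 3, divide the integrand of $D_\alpha$ by $(\sqrt g-\sqrt f)^2$. The quotient is a continuous function of $g/f\in[0,\infty]$ with values in $(0,\infty]$, and it is finite on $[1/3,\infty]$ if $\alpha<1$. For Property 4, $g\log(g/f)-g+f$ is at most $(g-f)^2/f\le9(\sqrt g-\sqrt f)^2$ if $g\le4f$, and at most $g\log b\le4(\sqrt g-\sqrt f)^2\log b$ otherwise.

\begin{defn}\label{lrt}
A \emph{likelihood ratio test} is specified by measurable scores $s_j:\Omega\to[-\infty,\infty)$. It decides for an index which maximizes $\sum_{k=1}^ns_j(Y_k)$, with ties broken uniformly at random. The scores may depend on $\bm F$, $\alpha$, $\epsilon$ and $n$.
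\end{defn}

The choice $s_j=\log\hat g_j-t_j$ gives the test with robust densities $\hat g_j$ and thresholds $t_j$. For $M=2$ this is the form considered in \cite{gul}. The worst-case error probability of a test is
\begin{equation*}
P_E=\max_j\sup_{G\in\mathscr G_j}G^n[\text{decision}\ne j].
\end{equation*}

\begin{defn}
The minimax exponent is $E^*(\bm F,\epsilon)=\liminf_{n\to\infty}-\frac1n\log\inf P_E$, where the infimum is over all tests. Restricting the infimum to likelihood ratio tests defines $E_\LR(\bm F,\epsilon)$.
\end{defn}

\begin{rem}\label{bench}
Two Hellinger balls at distance $d$ can be tested with both error probabilities at most $e^{-nd^2}$ \cite{lecam,birge}. If $\bm F$ is $\Delta$-separated and $\epsilon\le c\Delta$, then Property 2 gives $h(G,F_j)\le\sqrt\Delta/4$ on $\mathscr G_j$. Pairwise testing therefore yields $P_E\le(M-1)e^{-n\Delta/4}$. Hence $E^*(\bm F,\epsilon)\ge\Delta/4$ for every $M$.
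\end{rem}

\section{Derivation of the Dual Problem and Problem Formulation}\label{sec3}
\subsection{Circulations}
The obstruction to a robust likelihood ratio test is the following object.

\begin{defn}
Let $\Omega$ be finite. A \emph{circulation} is a random triple $(J,J',Q)$ with finitely many values, where $J\ne J'$ are indices in $[M]$ and $Q$ is a distribution on $\Omega$, such that
\begin{equation}\label{bal}
\E\big[\mathbf 1_{\{J=j\}}Q\big]=\E\big[\mathbf 1_{\{J'=j\}}Q\big],\qquad j\in[M].
\end{equation}
\end{defn}

Equivalently, if $Y$ is drawn from $Q$, then $(J,Y)$ and $(J',Y)$ have the same distribution.

\begin{prop}\label{dual}
Let $\Omega$ be finite.
\begin{enumerate}
\item Let $\mathscr K_1,\ldots,\mathscr K_M$ be compact sets of distributions. If no circulation satisfies $Q\in\mathscr K_J$ almost surely, then there are real scores with $\E_Q[s_j-s_i]>0$ for all $i\ne j$ and $Q\in\mathscr K_j$.
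\item Suppose that for every value $(j,i,Q)$ of a circulation there is $G\in\mathscr G_j$ with $\KL(Q,G)\le E$. Then $E_\LR(\bm F,\epsilon)\le E$. If $E=0$, then also $\liminf_nP_E\ge1/2$ for all scores that do not depend on $n$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
1) Consider the $M\times|\Omega|$ matrices with some $Q\in\mathscr K_j$ in row $j$, with $-Q$ in a row $i\ne j$, and with zeros elsewhere. Their convex hull is compact and, by assumption, does not contain zero. The coefficients $s_j(y)$ of a strictly separating linear functional are the required scores.

2) Fix the scores. Suppose first that $s_J(Y)$ is almost surely finite. By \eqref{bal} so is $s_{J'}(Y)$, and $\E[s_{J'}(Y)-s_J(Y)]=0$. Hence some value $(j,i,Q)$ satisfies $\E_Q[s_i-s_j]\ge0$. The distribution $Q$ is a convex combination of types $Q_n$ with $nQ_n(y)\in\{\lfloor nQ(y)\rfloor,\lceil nQ(y)\rceil\}$, so one of these types satisfies the same inequality. If instead $s_j=-\infty$ at a point of the support of $Q$ for some value $(j,i,Q)$, then for large $n$ any such type gives $j$ the total score $-\infty$.

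In both cases $j$ is selected with probability at most $1/2$ on the type class of $Q_n$. By the method of types \cite[Ch.~11]{ct},
\begin{equation*}
P_E\ge\tfrac12(n+1)^{-|\Omega|}e^{-n\KL(Q_n,G)}\ge e^{-nE-o(n)}.
\end{equation*}
The $o(n)$ term is uniform in the scores, because the circulation has finitely many values. For the last assertion, apply the central limit theorem to $s_i-s_j$ under $G=Q$. In the infinite case, use that the point with score $-\infty$ is eventually observed.
\end{IEEEproof}

\subsection{An Inequality for Circulations}
The next theorem states that a circulation which stays close to the nominals cannot connect well separated nominals.

\begin{thm}\label{ineq}
There is an absolute constant $C_0$ with the following property. If $M\ge16$ and a circulation satisfies $h^2(Q,F_J)\le\eta$ almost surely, then
\begin{equation*}
\E\,h^2(F_J,F_{J'})\le C_0\big(\kappa\eta+L^{-1/5}\big).
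\end{equation*}
\end{thm}

The proof is given in Appendix~\ref{appA}.

\subsection{Problem Statement and Main Result}
The quantity to be determined is the exponent which likelihood ratio tests can guarantee from the separation alone,
\begin{equation*}
e_\LR(M,\Delta,\epsilon)=\inf\{E_\LR(\bm F,\epsilon):\ \bm F\text{ is a $\Delta$-separated family of size }M\}.
\end{equation*}
The infimum includes the choice of $\Omega$. By Remark~\ref{bench}, its counterpart for unrestricted tests is at least $\Delta/4$ whenever $\epsilon\le c\Delta$.

\begin{thm}\label{main}
For every $\alpha\in\mathbb R$ there are $c,C>0$ such that the following holds for $0<\Delta\le1/64$, $\log M\ge C\Delta^{-5}$ and $\epsilon>0$.
\begin{enumerate}
\item If $\alpha<1$, then
\begin{equation*}
e_\LR\ge\frac{c\Delta}{\kappa}\quad\text{for }\epsilon\le\frac{c\Delta}{\kappa},\qquad\qquad
e_\LR=0\quad\text{for }\epsilon\ge\frac{C\Delta}{\kappa}.
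\end{equation*}
Moreover, $e_\LR\le(C\Delta/\kappa)\log(2+\Delta/(\kappa\epsilon))$ for every $\epsilon$.
\item If $\alpha=1$ and $\epsilon\le\Delta/20$, then
\begin{equation*}
\frac{\Delta}{50\log(100M)}\le e_\LR\le\frac{C\Delta}{\kappa}\log\frac{\Delta\log\log M}{\epsilon}.
\end{equation*}
\item If $\alpha>1$, then $e_\LR\ge(\alpha-1)(\Delta/\alpha-\epsilon)$.
\end{enumerate}
\end{thm}

The lower bounds are proven in Section~\ref{sec4} and the upper bounds in Section~\ref{sec5}.

\section{Derivation of Robust Likelihood Ratio Tests}\label{sec4}
In this section $\bm F$ is any $\Delta$-separated family, and $h_{ij}=h(F_i,F_j)$. All error bounds hold for every $n$.

\subsection{KL-divergence Neighborhood}
\begin{thm}\label{kl}
Let $\alpha=1$, $\epsilon\le\Delta/20$ and $M\ge2$. Define
\begin{equation*}
\hat g_j=\sum_kw_{jk}f_k,\qquad w_{jk}=\frac{\Delta}{100Mh_{jk}^2}\quad(k\ne j),\qquad w_{jj}=1-\sum_{k\ne j}w_{jk}.
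\end{equation*}
Then the scores $\log\hat g_j$ give $P_E\le(M-1)\exp\big(-n\Delta/(50\log(100M))\big)$.
\end{thm}

\begin{IEEEproof}
Fix $i\ne j$. The definition gives $\hat g_j\ge0.99f_j$, and convexity gives $h^2(F_j,\hat G_j)\le\Delta/100$. Consequently,
\begin{equation}\label{k1}
\int\frac{f_j^2}{\hat g_j}\,d\mu=1+\int\frac{(f_j-\hat g_j)^2}{\hat g_j}\,d\mu\le1+\frac\Delta{10},\qquad h(\hat G_i,\hat G_j)\ge0.8\,h_{ij}.
\end{equation}
For $k\notin\{i,j\}$ the triangle inequality gives $w_{ik}/w_{jk}\le4h_{ij}^2/\Delta$. For $k\in\{i,j\}$ this ratio is at most $100Mh_{ij}^2/\Delta$. Thus, on the common support of the robust densities, $x=\log(\hat g_i/\hat g_j)$ satisfies $|x|\le B:=\log(100Mh_{ij}^2/\Delta)$.

Let $t=1/(10B)$ and $\psi=(x+tx^2)/4$. Since $\log\cosh v\ge0.4\min(v^2,|v|)$, one has $e^{tx^2/4}\le\cosh(x/4)$. Therefore
\begin{equation}\label{k2}
\E_{\hat G_j}e^{2\psi}\le\tfrac14\E_{\hat G_j}(1+e^{x/2})^2=1-\tfrac12h^2(\hat G_i,\hat G_j).
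\end{equation}
For $G\in\mathscr G_j$, the Donsker--Varadhan and Cauchy--Schwarz inequalities, together with \eqref{k1} and \eqref{k2}, give
\begin{equation*}
\E_G\psi\le\epsilon+\log\E_{F_j}e^\psi\le\epsilon+\Delta/20-0.16\,h_{ij}^2\le-h_{ij}^2/20 .
\end{equation*}
As $|tx|\le1$, it follows that $\E_Ge^{tx}\le1+4t\,\E_G\psi\le\exp(-h_{ij}^2/(50B))$. The ratio $h_{ij}^2/B$ is increasing in $h_{ij}^2\ge\Delta$. Markov's inequality and a union bound over $i$ complete the proof.
\end{IEEEproof}

\subsection{$\alpha$-divergence Neighborhood}
\begin{thm}\label{ach}
Let $\alpha\in\mathbb R$, $\log M\ge C\Delta^{-5}$ and $\epsilon\le c\Delta/\kappa$. There are real scores, independent of $n$, for which $P_E\le(M-1)\exp(-cn\Delta/\kappa)$.
\end{thm}

\begin{IEEEproof}
The Hellinger distance is the supremum of its values on finite partitions. Hence there is a finite partition on which the nominals are $\Delta/2$-separated. Replace $\Omega$ by this partition, which does not increase any divergence.

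Let $\eta=\Delta/(8C_0\kappa)$ and $\mathscr K_j=\{Q:h^2(Q,F_j)\le\eta\}$. For a suitable $C$ one has $C_0L^{-1/5}\le\Delta/8$. By Theorem~\ref{ineq}, a circulation with $Q\in\mathscr K_J$ would give $\Delta/2\le\Delta/4$. Thus Proposition~\ref{dual} provides scores such that, for $i\ne j$, the closed convex set $\mathscr A_{ji}=\{Q:\E_Q[s_i-s_j]\ge0\}$ is disjoint from $\mathscr K_j$.

For a suitable $c$, Property 2 gives $h^2(G,F_j)\le\eta/4$ for $G\in\mathscr G_j$. Every $Q\in\mathscr A_{ji}$ then satisfies $\KL(Q,G)\ge2h^2(Q,G)\ge\eta/2$. The empirical distribution lies in a closed convex set $\mathscr A$ with probability at most $\exp(-n\inf_{Q\in\mathscr A}\KL(Q,G))$ \cite{csiszar}. A union bound gives $P_E\le(M-1)e^{-n\eta/2}$.
\end{IEEEproof}

\begin{rem}
The scores in Theorem~\ref{ach} solve a finite-dimensional convex feasibility problem. No closed form is obtained for them.
\end{rem}

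\begin{prop}
For $\alpha>1$, the nominal scores $\log f_j$ give
\begin{equation*}
P_E\le(M-1)\exp\big(-n(\alpha-1)(\Delta/\alpha-\epsilon)\big).
\end{equation*}
\end{prop}

\begin{IEEEproof}
Let $A$ be the event that the likelihood of $i$ is at least that of $j$. The Bhattacharyya bound gives $F_j^n[A]\le e^{-n\Delta}$. For $G\in\mathscr G_j$ one has $\int g^\alpha f_j^{1-\alpha}d\mu\le e^{\alpha(\alpha-1)\epsilon}$, so H\"older's inequality gives $G^n[A]\le e^{n(\alpha-1)\epsilon}F_j^n[A]^{(\alpha-1)/\alpha}$.
\end{IEEEproof}

\section{Least Favorable Nominal Distributions}\label{sec5}
\subsection{Construction}
\begin{thm}\label{constr}
For every sufficiently large integer $N$ there are a finite alphabet $\Omega$, a $1/64$-separated family $(F_j)$ on $\Omega$, and a circulation with the following properties. The alphabet and the family both have at most $\exp(CN^2\log N)$ elements, and almost surely
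\begin{equation}\label{cprop}
h^2(Q,F_J)\le\frac4{3N^2},\qquad \tfrac13F_J\le Q\le3|\Omega|\,F_J .
\end{equation}
\end{thm}

The construction can be read as a process which remembers a word and gradually forgets it. Every act of forgetting leads to a new nominal that is far from all others. Meanwhile, the process guesses candidates for the next word. A guess receives a mass of order $N^{-2}$, and this mass follows a martingale with small Hellinger increments. After about $N^2\log N$ steps one candidate has acquired constant mass, and it replaces the old word.

\begin{IEEEproof}
\emph{1) The alphabet.} Let $T=\lceil12N^2\log N\rceil$, $S=4N^2$, $q=N^3$, and
\begin{equation*}
\Omega=[8]\times\{0,1\}^T\times\{0,1\}^T\times[q]^S .
\end{equation*}
Thus a word consists of a header, two binary strings and $S$ letters, and $\log|\Omega|\le CN^2\log N$. Let $U$ be uniform on $\Omega$.

For each $b\in\Omega$ choose a partition $[q]=A_b^0\cup A_b^1$ such that
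\begin{equation}\label{code}
|A_b^\sigma|\ge0.45q,\qquad|A_b^\sigma\cap A_{b'}^{\sigma'}|\le0.3q\qquad(b\ne b',\ \sigma,\sigma'\in\{0,1\}).
\end{equation}
By Hoeffding's inequality, independent uniformly random partitions violate \eqref{code} with probability at most $C|\Omega|^2e^{-q/200}<1$. Hence such a choice exists.

\emph{2) The counter.} A counter $z$ starts at $0$. From $0$ it moves to $1$, and a new \emph{candidate} $b\sim U$ is drawn independently. From $z\ge1$ it moves up with probability $(2z-1)/(4z)$ and down otherwise. Hence the next value $z'$ satisfies $\E z'^2=z^2$ for $z\ge1$. Let $u$, $v$ and $k$ count the up moves, the down moves and the candidates so far. The run stops with \emph{success} when $z=N$. Otherwise it stops with \emph{failure} when $u+v=T$, or when $z=0$ and $k=S$. Denote its length by $\tau$ and its success probability by $p$.

Consider the run without the failure rule. By optional stopping, each candidate reaches $N$ with probability $N^{-2}$, so the mean number of candidates is $N^2$. From $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, the function $z^2\log z^2$ has drift at least $1$ at every $z\ge1$. Its drift at $0$ is zero. Hence the mean length is at most $2N^2\log N+N^2\le3N^2\log N$. Two applications of Markov's inequality give $p\ge1/2$.

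\emph{3) The hypotheses.} Draw a word $a\sim U$ independently of the run. For $t<\tau$, let $j_t\subset\Omega$ be the product set obtained from $\{a\}$ as follows, using the values of $u,v,k,z,b$ at time $t$:
\begin{itemize}
\item the header, the first $u$ bits of the first string, the first $v$ bits of the second string, and the letters preceding the $k$th are made arbitrary;
\item if $k\ge1$, the $k$th letter is made arbitrary when $z=0$, and is replaced by the set $A_b^\sigma$ containing it when $z\ge1$.
\end{itemize}
At time $\tau$ let $a'$ be the current candidate in case of success, and an independent uniform word in case of failure. Let $j_\tau$ be $\{a'\}$ with its header made arbitrary. Then $j_\tau$ has the same distribution as $j_0$, and $j_{t+1}\ne j_t$ for all $t<\tau$.

The hypotheses are indexed by the product sets that occur with positive probability. Their number is at most $3^{2T}(S+1)q^S(2|\Omega|+1)\le\exp(CN^2\log N)$. A set $j$ determines $u$, $v$, $k$ and $z=u-v$, and it determines $b$ if $z\ge1$. Let $U_j$ be uniform on $j$, and put
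\begin{equation*}
\lambda=\frac p3,\qquad\rho(x)=\frac{x^2}{3N^2},\qquad
\Phi(x,b,j)=(1-\lambda-\rho(x))\,U+\rho(x)\,\delta_b+\lambda U_j .
\end{equation*}
The argument $b$ is immaterial when $x=0$. Define
\begin{equation*}
F_j=\Phi((z-1)_+,b,j),\qquad\bar F_j=\Phi(z,b,j),\qquad Q_t=\Phi(z_{t+1},b_{t+1},j_t),
\end{equation*}
where $z_{t+1}$ and $b_{t+1}$ are the counter and the candidate after the move from time $t$.

\emph{4) The circulation.} Let $(J,J',Q)$ have the distribution
\begin{equation*}
\frac1{\E\tau}\sum_t\Pr\big[t<\tau,\ (j_t,j_{t+1},Q_t)\in\cdot\,\big].
\end{equation*}
The martingale property at $z\ge1$, and the uniformity of a new candidate at $z=0$, give $\E[Q\,|\,J]=\bar F_J$. The indices $J$ and $J'$ have the same distribution, because $j_0$ and $j_\tau$ do. It remains to show that $\E[Q\,|\,J']=\bar F_{J'}$.

Let $\mathcal C$ consist of the counter path, all candidates and $a'$. It is independent of $a$. Given $\mathcal C$, the set $j_t$ is the cell containing $a$ in a partition of $\Omega$, and these partitions become coarser as $t<\tau$ increases. Hence
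\begin{equation*}
\E[U_{j_t}\,|\,\mathcal C,j_{t+1}]=U_{j_{t+1}}\quad(t+1<\tau),\qquad\E[U_{j_{\tau-1}}\,|\,\mathcal C]=U .
\end{equation*}
The first identity settles all sets with $u+v\ge1$. The sets with $u+v=0$ are entered only in the last step. There $a'$ is independent of the counter path. Given $j_\tau$ and success, the mean of $Q_{\tau-1}$ is $\frac23U+\frac13U_{j_\tau}$. Given $j_\tau$ and failure it is $U$, since the last candidate is still uniform. The average of the two is $(1-\lambda)U+\lambda U_{j_\tau}=\bar F_{j_\tau}$. This proves \eqref{bal}.

\emph{5) Closeness.} The distributions $F_{j_t}$ and $Q_t$ are mixtures of the same three components. The weights $\rho$ and $\rho'$ of the atom satisfy $\rho\le\rho'\le1/3$ and $\sqrt{\rho'}-\sqrt\rho\le2/(\sqrt3N)$. The weights of $U$ lie in $[1/3,1]$ and differ by $\rho'-\rho$, so their square roots differ by at most $\sqrt{\rho'}-\sqrt\rho$. Data processing gives the first part of \eqref{cprop}. The second follows by comparing the weights and from $F_j\ge U/3$.

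\emph{6) Separation.} Two distinct product sets $i$ and $j$ differ in some coordinate. Suppose that $j$ has at least as many values there. By \eqref{code}, at most two thirds of these values are allowed by $i$, so $U_j[j\setminus i]\ge1/3$. Let $A$ be $j\setminus i$ with the candidate of $i$, if any, removed. Since $|j|\ge8$,
\begin{equation*}
F_j[A]\ge\lambda\left(\tfrac13-\tfrac18\right)\ge\tfrac1{30}.
\end{equation*}
On the other hand $F_i[A]\le U[j]\le2^{-T}$, because $j$ fixes at least $T$ bits. Therefore $h^2(F_i,F_j)\ge\frac12(30^{-1/2}-2^{-T/2})^2\ge1/64$.
\end{IEEEproof}

\subsection{Proof of the Upper Bounds in Theorem~\ref{main}}
Choose the largest $N$ for which the size bound in Theorem~\ref{constr} is at most $M$. Then $N^2\ge c\kappa$ and $\log N\le\log L$. By \eqref{cprop} and Properties 3 and 4,
\begin{equation}\label{dbound}
D_\alpha(Q,F_J)\le d_\alpha:=\begin{cases}C/\kappa,&\alpha<1,\\ C\log L,&\alpha=1.\end{cases}
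\end{equation}
Let $\gamma=64\Delta\le1$, $\theta=\min\{1,\epsilon/(\gamma d_\alpha)\}$ and $G=(1-\theta)F_J+\theta Q$. Convexity gives $D_\alpha(G,F_J)\le\epsilon/\gamma$. Since $Q\le G/\theta$, Property 4 gives $\KL(Q,G)\le(C/\kappa)\log(e/\theta)$. If $\theta=1$, this divergence is zero.

Add a new symbol $*$ to $\Omega$, and replace every distribution $F$ above by $(1-\gamma)\delta_*+\gamma F$. This preserves \eqref{bal} and multiplies all divergences by $\gamma$. Complete the family to size $M$ with unit masses on further new symbols. The resulting family is $\Delta$-separated, and $G\in\mathscr G_J$. Proposition~\ref{dual} gives
\begin{equation*}
E_\LR\le\frac{C\Delta}{\kappa}\log\frac e\theta,\qquad\text{and}\qquad E_\LR=0\ \text{ if }\epsilon\ge\gamma d_\alpha .
\end{equation*}
Substituting $\theta$ yields all upper bounds in Theorem~\ref{main}.

\begin{rem}
For $\alpha<1$ and $C\Delta/\kappa\le\epsilon\le c\Delta$, these nominals have $E^*\ge\Delta/4$, whereas every fixed choice of scores has $\liminf_nP_E\ge1/2$. The case $\alpha=1/2$ has an interpretation in estimation. On this model, every minimum contrast estimator can amplify the squared Hellinger error of the best approximation by a factor of order $\log M/\log\log M$, however large the sample is.
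\end{rem}

\subsection{Symmetric $\alpha$-divergence Neighborhood}
\begin{thm}
Theorem~\ref{main} holds for the neighborhoods defined by $D_\alpha^s=D_\alpha+D_{1-\alpha}$, with $\alpha$ replaced by $\bar\alpha=\max(\alpha,1-\alpha)$ in its statement.
\end{thm}

\begin{IEEEproof}
The lower bounds follow from $D_\alpha^s\ge D_{\bar\alpha}$. The upper bounds use only convexity, scaling and \eqref{dbound}. The latter remains valid because $D_{1-\bar\alpha}(Q,F_J)\le C/\kappa$ by Property 3.
\end{IEEEproof}

\section{Conclusion}\label{sec6}
For large separated families of nominals, the worst-case cost of representing each hypothesis by one robust density depends on the divergence. For $\alpha>1$ it is a constant factor. For $\alpha<1$ the tolerable radius shrinks by a factor of the exact order $\log M/\log\log M$. For the KL-divergence the order of the radius is preserved, and the exponent shrinks by $(\log M)^{1+o(1)}$. Hence, for $\alpha\le1$, a general minimax design for many hypotheses has to go beyond likelihood ratio tests. The iterated logarithms in the KL case remain undetermined, as does the sharp order for $\alpha<1$ when $\Delta$ is smaller than a constant multiple of $(\log M)^{-1/5}$.

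\appendices

\section{Proof of Theorem~\ref{ineq}}\label{appA}
A random variable $X$ is called \emph{light} if $\E e^X\le1$. In that case $\Pr[X>x]\le e^{-x}$, so $\E X_+\le1$ and $\|X_+\|_3\le2$.

Draw $Y$ from $Q$. Let $\pi$ be the common distribution of $J$ and $J'$, and let $P(j,i)=\Pr[J'=i\,|\,J=j]$. Only indices and pairs of positive probability are considered. Let $Q_{ji}$ be the distribution of $Y$ given $(J,J')=(j,i)$. Let $Q_j$ be its distribution given $J=j$, which by \eqref{bal} is also its distribution given $J'=j$. By convexity, both lie within squared distance $\eta$ of $F_j$. Thus
\begin{equation}\label{red}
h^2(Q_{ji},Q_j)\le\eta_0:=4\eta,\qquad\E h^2(F_J,F_{J'})\le3\bar\Delta+6\eta,
\end{equation}
where $\bar\Delta=\E h^2(Q_J,Q_{J'})$. By enlarging $C_0$, it can be assumed that $M$ is large and $\eta_0\le1/\kappa$. Put
\begin{equation*}
T=\lfloor L^{1/5}\rfloor,\qquad R=\lfloor\tfrac12\log_2T\rfloor .
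\end{equation*}

Let $(X_0,Y)$ be distributed as $(J,Y)$. Given $Y=y$, let $(X_t)_{t\ge0}$ be the Markov chain with kernel
\begin{equation*}
P_y(j,i)=P(j,i)\,Q_{ji}(y)/Q_j(y),
\end{equation*}
where the ratio is taken to be $1$ if $Q_j(y)=0$. By \eqref{bal}, every triple $(X_{t-1},X_t,Y)$ is distributed as $(J,J',Y)$. The following two bounds will be shown:
\begin{equation}\label{two}
2T\bar\Delta-3\ \le\ \MI(Y;X_T\,|\,X_0)\ \le\ 2+CT\eta_0\kappa .
\end{equation}
Together with \eqref{red}, they prove the theorem.

\subsection{The Lower Bound in \eqref{two}}
Let $\zeta_t=\log(Q_{X_t}(Y)/Q_{X_{t-1}}(Y))$ and $Z=\sum_{t=1}^T\zeta_t$. These variables are finite, and $\E Z=0$ by stationarity. Let $\xi_t$ be $\zeta_t$ clipped to $[-2,T]$, so that $\xi_t\le2(e^{\zeta_t/2}-1)$. For a fixed pair $(j,i)$ and $Y\sim Q_j$, the right side has mean $-2h^2(Q_j,Q_i)$. Passing from $Q_j$ to $Q_{ji}$ by the total variation bound gives
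\begin{equation*}
\E\xi_t\le-2\bar\Delta+(T+2)\sqrt{2\eta_0}.
\end{equation*}
If $Q_i(y)>e^TQ_j(y)$, then $Q_{ji}(y)>4Q_j(y)$ or $Q_{ji}(y)<4e^{-T}Q_i(y)$. Under $Q_{ji}$ these events have probabilities at most $8\eta_0$ and $4e^{-T}$, respectively. If no $\zeta_t$ exceeds $T$, then $Z_-\ge-\sum_t\xi_t$, and in any case $-\sum_t\xi_t\le2T$. Hence, for large $M$,
\begin{equation*}
\E Z_+=\E Z_-\ge2T\bar\Delta-T(T+2)\sqrt{2\eta_0}-2T^2(8\eta_0+4e^{-T})\ge2T\bar\Delta-1 .
\end{equation*}
Let $\tilde Q$ be the distribution of $Y$ given $(X_0,X_T)$. Then $Z=A-B$, where $A=\log(\tilde Q(Y)/Q_{X_0}(Y))$ and $B=\log(\tilde Q(Y)/Q_{X_T}(Y))$. Both $-A$ and $-B$ are light. Therefore
\begin{equation*}
\E Z_+\le\E A+\E A_-+\E B_-\le\MI(Y;X_T\,|\,X_0)+2 .
\end{equation*}

\subsection{Splitting the Kernel}
Fix $j$ and $y$. Write $r_i=P_y(j,i)/P(j,i)$, and let $\langle\cdot\rangle$ be the average over $i\sim P(j,\cdot)$, so that $\langle r\rangle=1$. Define
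\begin{equation*}
\bar r_i=\min(r_i,4),\qquad\theta=\min\{1,\langle\bar r\rangle/\langle\bar r^2\rangle\},\qquad K_y(j,i)=\theta\,\bar r_i\,P(j,i),
\end{equation*}
and let $\beta_y(j)=1-\sum_iK_y(j,i)$. Then $K_y\le P_y$ and
\begin{equation}\label{soft}
\sum_iK_y(j,i)^2/P(j,i)\le1-\beta_y(j).
\end{equation}
Let $v=\langle(\sqrt r-1)^2\rangle$. The inequalities $(\bar r-1)^2\le9(\sqrt r-1)^2$ and $r-\bar r\le4(\sqrt r-1)^2$ give $\langle\bar r^2\rangle-\langle\bar r\rangle\le9v$ and $\langle\bar r\rangle\ge1-4v$. For $v\le1/9$ it follows that $1-\theta\le9v/(1+5v)\le9v$, and for $v>1/9$ the bound $1-\theta\le9v$ is trivial. Thus $r_i-\theta\bar r_i\le4(\sqrt{r_i}-1)^2+36v$. Averaging over $y\sim Q_j$ and using \eqref{red} gives
\begin{equation*}
\sum_yQ_j(y)\,(P_y-K_y)(j,i)\le80\eta_0P(j,i).
\end{equation*}
Generate each step of $X$ from $K_y$ or from $P_y-K_y$ according to their masses, and call a step of the second kind a \emph{jump}. Then
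\begin{equation}\label{dom}
\Pr[\text{step $t$ is a jump},\ X_{t-1}=j,\ X_t=i]\le80\eta_0\,\pi(j)P(j,i).
\end{equation}

Let $t_0=0$, and let $t_1<t_2<\cdots$ be the jump times. For every $k$ with $t_k\le T$, define a path $\Pi^k$ on the time interval $[t_k,2T]$. It agrees with $X$ up to time $t_{k+1}-1$. From there it continues with the kernel $P$, using independent randomness.

Condition on $Y=y$, on $X$ and its jumps up to time $t_k$, and on $\Pi^0,\ldots,\Pi^{k-1}$. Then $\Pi^k$ has a density $\Lambda$ with respect to a $P$-chain $(V_0,\ldots,V_m)$ started at $X_{t_k}$, where $m=2T-t_k$. Explicitly,
\begin{equation*}
\Lambda=\sum_{t=0}^m\omega_t\beta_t,\qquad\omega_t=\prod_{l=1}^t\frac{K_y(V_{l-1},V_l)}{P(V_{l-1},V_l)},
\end{equation*}
where $\beta_t=\beta_y(V_t)$ for $t<m$ and $\beta_m=1$. Under the $P$-chain, $\E[\sum_{l\ge t}\omega_l\beta_l\,|\,V_0,\ldots,V_t]=\omega_t$. By \eqref{soft}, also $\E\omega_{t+1}^2\le\E[\omega_t^2(1-\beta_t)]$. Consequently,
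\begin{equation}\label{l2}
\E\Lambda^2\le2\sum_{t=0}^m\E[\omega_t^2\beta_t]\le2 .
\end{equation}
In particular, the conditional KL-divergence of $\Pi^k$ from the $P$-chain is at most $\log2$.

\subsection{The Upper Bound in \eqref{two}}
Describing the state just after a jump could cost $L$ nats. Instead, only the state $s$ steps later is described, relative to what would have happened without the jump.

Let $(V_t)_{t\in\mathbb Z}$ be a stationary $P$-chain with marginal $\pi$. Let $V'$ agree with $V$ for $t\le-1$ and continue independently with the kernel $P$. Fix $s\in\{2,4,\ldots,2^R\}$, and put $\Psi_s(x,x')=\Pr[V_s=x'\,|\,V_s'=x]$.

Let $\nu$ be the number of jumps up to time $T$. By \eqref{dom}, $\E\nu\le80\eta_0T$. Form a record $W$ from the following items, in this order:
\begin{itemize}
\item the path $\Pi^0$;
\item for $k=1,\ldots,\nu$, the time $t_k$ and then the restriction of $\Pi^k$ to $[t_k+s,2T]$;
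\item a stop symbol, followed by $X_T$ if a jump occurred in $(T-s,T]$.
\end{itemize}
The record determines $X_T$, because $X_T=\Pi_T^\nu$. Hence $\MI(Y;X_T|X_0)$ is at most the mean KL-divergence of the distribution of $W$ given $(Y,X_0)$ from any reference distribution that depends only on $X_0$.

The reference is chosen as follows. The path $\Pi^0$ is a $P$-chain. After each path, the stop symbol has probability $1/2$ and each time in $[T]$ has probability $1/(2T)$. The state $\Pi^k_{t_k+s}$ is drawn from $\Psi_s(\Pi^{k-1}_{t_k+s},\cdot)$, whose first argument is already in the record, and the path continues with $P$. The last item, if present, is uniform on $[M]$. On records that cannot occur, the reference is completed arbitrarily.

Apply the chain rule to the items of $W$. By convexity, each term can only increase if the true distribution of that item is conditioned on more information. For the times, the stop symbol and $X_T$, condition on everything. These items contribute at most
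\begin{equation*}
\log2+\E\nu\,\log(2T)+80\eta_0sL .
\end{equation*}
For a path, use the conditioning that led to \eqref{l2}. Then $\Pi^0$ contributes at most $\log2$. The $k$th path contributes at most $\log2$ plus the conditional mean of
\begin{equation*}
C_{k,s}=\log\frac{P^s(X_{t_k},\Pi^k_{t_k+s})}{\Psi_s(\Pi^{k-1}_{t_k+s},\Pi^k_{t_k+s})}.
\end{equation*}
Averaging over the $R$ values of $s$ gives
\begin{equation}\label{codebound}
\MI(Y;X_T|X_0)\le2\log2+80\eta_0\big(T\log(4T)+2^RL\big)+\frac1R\,\E\sum_{k=1}^\nu\sum_s(C_{k,s})_+ .
\end{equation}

Now condition only on a jump at time $t$, on $Y=y$, and on $(X_{t-1},X_t)=(j,i)$. The continuation of the old path is distributed as $V'$ given $V_{-1}=j$. The new path is independent of it and has density $\Lambda$ with respect to $V$ given $V_0=i$. By \eqref{l2} and the Cauchy--Schwarz inequality, the conditional mean of the inner sum in \eqref{codebound} is at most $(2\,\E[\Gamma^2\,|\,V_{-1}=j,V_0=i])^{1/2}$, where
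\begin{equation}\label{gamma}
\Gamma=\sum_{s\in\{2,4,\ldots,2^R\}}\left(\log\frac{P^s(V_0,V_s)}{\Psi_s(V_s',V_s)}\right)_+ .
\end{equation}
This bound does not depend on $y$. By \eqref{dom} and Jensen's inequality, the last term of \eqref{codebound} is therefore at most $80\sqrt2\,\eta_0T\|\Gamma\|_2/R$. Proposition~\ref{scales} below gives $\|\Gamma\|_2\le40L$. Each of $L/R$, $\log(4T)$ and $2^RL/T$ is at most $C\kappa$, and the upper bound in \eqref{two} follows.

\section{A Multiscale Bound for Markov Chains}\label{appB}
Each term of \eqref{gamma} may be of order $L$. The next result shows that the same is true of their sum, which is the source of the factor $\log\log M$.

\begin{prop}\label{scales}
For every stationary Markov chain on at most $M$ states and every $R\ge1$ with $8R2^R\le L$, the variable \eqref{gamma} satisfies $\|\Gamma\|_2\le40L$.
\end{prop}

\begin{IEEEproof}
Write $p$ for probability mass functions, and $\imath(A;B)=\log\frac{p(A,B)}{p(A)p(B)}$. For a fixed $s$, let $H=V_{-s-1}$. The logarithm in \eqref{gamma} equals $\imath(V_0;V_s)-\imath(V_s';V_s)$, which can be written as
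\begin{equation}\label{split}
\big[\imath(V_0;V_s)-\imath(H;V_s)\big]+\big[\imath(H;V_{-1})-\imath(H;V_s')\big]+\Xi_s,
\end{equation}
where $\Xi_s=\imath(H;V_s)+\imath(H;V_s')-\imath(H;V_{-1})-\imath(V_s;V_s')$. The pair $(V_s,V_s')$ is independent of $H$ given $V_{-1}$. Therefore
\begin{equation*}
\E e^{\Xi_s}\le\sum_{w,j,x,x'}p(j)\,p(x,x'|j)\,\frac{p(w,x)\,p(w,x')}{p(w)\,p(x,x')}\le\sum_{w,x,x'}\frac{p(w,x)\,p(w,x')}{p(w)}=1,
\end{equation*}
where $w,j,x,x'$ are the values of $H,V_{-1},V_s,V_s'$. Thus $\Xi_s$ is light, and these terms contribute at most $2R$ to $\|\Gamma\|_2$.

The second bracket in \eqref{split} is the first bracket for the reversed chain $(V'_{-1-t})_t$, which is again stationary and Markov. With the notation $\imath[a,b]=\imath(V_a;V_b)$, it is therefore enough to show that
\begin{equation}\label{goal}
\Big\|\sum_{r=1}^R\big(\imath[0,2^r]-\imath[-2^r-1,2^r]\big)_+\Big\|_2\le19L .
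\end{equation}
Let $\ell_0=0$ and $\ell_m=2^m+1$ for $m\ge1$. Define
\begin{equation*}
\Theta_{m,r}=\imath[-\ell_{m-1},2^r]-\imath[-\ell_m,2^r],\qquad Z_k=\sum_{r=k+1}^R(\Theta_{r-k,r})_+ .
\end{equation*}
The sum in \eqref{goal} is at most $\sum_{k=0}^{R-1}Z_k$. Two estimates of $Z_k$ will be combined.

\emph{Third moment.} The variables $-\imath[a,b]$ and $\imath[a,b]-L$ are light, the latter because $\sum_{x,x'}p(x|x')p(x'|x)\le M$. If $[a,b]\subset[a',b']$, then $\imath[a',b']-\imath[a,b]$ is light as well. Indeed, after multiplication by $e^{-\imath[a,b]}$, the joint distribution of $(V_a,V_b)$ is bounded by the product of its marginals. By the Markov property, the same then holds for $(V_{a'},V_{b'})$.

For fixed $k$, the intervals appearing in $Z_k$ form a nested sequence of length at most $2R$:
\begin{equation*}
\cdots\subset[-\ell_{r-k-1},2^r]\subset[-\ell_{r-k},2^r]\subset[-\ell_{r-k},2^{r+1}]\subset\cdots .
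\end{equation*}
Along this sequence, the sum of all decreases of $\imath$ equals the first value minus the last value plus the sum of all increases. Hence $Z_k$ is at most $L$ plus the positive parts of at most $2R+1$ light variables. This gives $\|Z_k\|_3\le L+4R+2\le2L$.

\emph{First moment.} The function $d(t)=\MI(V_0;V_t)$ takes values in $[0,L]$. It is nonincreasing and convex, because $d(t)-d(t+1)=\MI(V_1;V_{t+1}|V_0)$ is nonnegative and, by data processing, nonincreasing in $t$. Since $\ell_m-\ell_{m-1}\le2^{m+1}$,
\begin{equation*}
\E\Theta_{r-k,r}=d(2^r+\ell_{r-k-1})-d(2^r+\ell_{r-k})\le2^{2-k}\big(d(2^{r-1})-d(2^r)\big).
\end{equation*}
Each $-\Theta_{m,r}$ is light, so summation over $r$ gives $\E Z_k\le2^{2-k}L+R\le2^{3-k}L$.

Finally, $\E Z_k^2\le(\E Z_k\,\E Z_k^3)^{1/2}\le8\cdot2^{-k/2}L^2$. Thus $\sum_k\|Z_k\|_2\le\sqrt8\,L/(1-2^{-1/4})\le19L$, which proves \eqref{goal}. Altogether, $\|\Gamma\|_2\le38L+2R\le40L$.
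\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{huber} P.~J. Huber, ``A robust version of the probability ratio test,'' \emph{Ann. Math. Statist.}, vol.~36, 1965.
\bibitem{hs} P.~J. Huber and V.~Strassen, ``Minimax tests and the Neyman--Pearson lemma for capacities,'' \emph{Ann. Statist.}, vol.~1, 1973.
\bibitem{gul} G.~G\"ul, ``Asymptotically minimax robust likelihood ratio test,'' arXiv:2602.08174, 2026.
\bibitem{basu} A.~Basu, I.~R. Harris, N.~L. Hjort, and M.~C. Jones, ``Robust and efficient estimation by minimising a density power divergence,'' \emph{Biometrika}, vol.~85, 1998.
\bibitem{levy} B.~C. Levy, ``Robust hypothesis testing with a relative entropy tolerance,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{gul2} G.~G\"ul, ``From asymptotic to finite-sample minimax robust hypothesis testing,'' arXiv:2602.19803, 2026.
\bibitem{gul3} G.~G\"ul, ``A structural separation between Chernoff and convex-order optimality in robust testing,'' arXiv:2606.10977, 2026.
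\bibitem{fzp} M.~Fau\ss, A.~M. Zoubir, and H.~V. Poor, ``Minimax robust detection: Classic results and recent advances,'' \emph{IEEE Trans. Signal Process.}, vol.~69, 2021.
\bibitem{lecam} L.~Le Cam, ``Convergence of estimates under dimensionality restrictions,'' \emph{Ann. Statist.}, vol.~1, 1973.
\bibitem{birge} L.~Birg\'e, ``Robust tests for model selection,'' \emph{IMS Collections}, vol.~9, 2013.
\bibitem{gjn} A.~Goldenshluger, A.~Juditsky, and A.~Nemirovski, ``Hypothesis testing by convex optimization,'' \emph{Electron. J. Statist.}, vol.~9, 2015.
\bibitem{bbs} Y.~Baraud, L.~Birg\'e, and M.~Sart, ``A new method for estimation and model selection: $\rho$-estimation,'' \emph{Invent. Math.}, vol.~207, 2017.
\bibitem{bm} L.~Birg\'e and P.~Massart, ``Rates of convergence for minimum contrast estimators,'' \emph{Probab. Theory Related Fields}, vol.~97, 1993.
\bibitem{he} X.~He and D.~G. Simpson, ``Lower bounds for contamination bias: Globally minimax versus locally linear estimation,'' \emph{Ann. Statist.}, vol.~21, 1993.
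\bibitem{rochet} J.-C. Rochet, ``A necessary and sufficient condition for rationalizability in a quasi-linear context,'' \emph{J. Math. Econom.}, vol.~16, 1987.
\bibitem{ls} N.~Lambert and Y.~Shoham, ``Eliciting truthful answers to multiple-choice questions,'' in \emph{Proc. ACM Conf. Electronic Commerce}, 2009.
\bibitem{yb} Y.~Yang and A.~Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.}, vol.~27, 1999.
\bibitem{am} R.~Atar and N.~Merhav, ``Information-theoretic applications of the logarithmic probability comparison bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{bdky} I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin, ``Disorder, entropy and harmonic functions,'' \emph{Ann. Probab.}, vol.~43, 2015.
\bibitem{ln} J.~R. Lee and A.~Naor, ``Extending Lipschitz functions via random metric partitions,'' \emph{Invent. Math.}, vol.~160, 2005.
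\bibitem{ct} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\bibitem{csiszar} I.~Csisz\'ar, ``Sanov property, generalized $I$-projection and a conditional limit theorem,'' \emph{Ann. Probab.}, vol.~12, 1984.
\end{thebibliography}
\end{document}
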